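\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\RA}{\mathcal{RA}}
\newcommand{\Inner}{\mathtt{Inner}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\nxt}{\operatorname{next}}

\title{Reset Controller Synthesis for Delay Hybrid Systems
by Ordering the Modes: A Short Correctness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reset controller steers a delay hybrid system by choosing the history from
which each mode starts. Su et al.\ reduce the synthesis of such controllers to
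reach-avoid analysis in single modes. Their main theorem asserts that the
reduction is sound, and that it is complete when the analysis is exact. Their
argument partitions the modes, builds a graph, prunes it twice, and translates
the result back. We prove both guarantees, for the same class of systems, with
a procedure that consists of one loop listing the modes. The proof is two short
inductions. Some change of procedure is unavoidable, because the original
algorithms, read literally, violate both guarantees on one-dimensional
examples. For open invariant domains, our argument also proves the original
procedure correct after three small amendments.
\end{abstract}

\section{Introduction}

Hybrid systems combine continuous motion with switching among finitely many
modes. When sensing or actuation takes time, the motion in a mode obeys a delay
differential equation (DDE), and the system is modeled by a delay hybrid
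automaton (dHA) \cite{bai}. A DDE starts from a whole history, which the reset
map must supply after every switch. \emph{Reset controller synthesis} asks for
a reset map, and a restriction of the initial set, under which every execution
reaches a target safely. See \cite{zhan} for an overview.

The closest work is that of Su et al.\ \cite{su}. Its main theorem
(``Correctness'', Sect.~5.2) states that a synthesis procedure is sound, that
it is complete if the reach-avoid sets of the modes can be computed exactly,
and that solvability amounts to non-emptiness of the returned initial set. The
argument has four stages. Each mode is split according to the overlaps of its
guards, possibly into exponentially many sub-modes. The sub-modes are made into
a directed graph. Loops and non-target sinks are removed by two algorithms,
which have their own correctness theorem. Finally, the remaining sub-modes are
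merged into a controller.

In this paper, we dispense with these stages. The controller may choose any
history after a jump, so it only needs to know whether a mode has \emph{some}
good history. We therefore list a mode as soon as one of its histories leads
safely to the target or to a guard into a mode already listed. Where guards
overlap, the mode listed first has priority. Soundness is an induction along
the list, and completeness is a backward induction along one execution.

The list is an instance of the classical attractor construction for
reachability games \cite{thomas}. Backward constructions of this kind are
common in hybrid control \cite{tomlin,girard}; a recent delay-free treatment of
reach-avoid problems is \cite{borquez}. That resets which forget the state
decouple the modes is the idea behind strong resets \cite{lps,bouyer}. The
reduction to reach-avoid sets, and the device of postponing jumps until the
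domain is left, come from \cite{su}. We claim none of these ideas. Our
contributions are the following.
\begin{itemize}
\item We prove soundness, and completeness under exact reach-avoid analysis,
for a one-loop procedure with arbitrary domains and guards
(Theorem~\ref{thm:main}). The proof uses no result of \cite{su}. It also bounds
the number of jumps and shows that exact analysis gives the largest possible
initial set.
\item We show that the theorem is false for the algorithms of \cite{su} taken
verbatim, so that any proof has to modify them. For open domains, we prove it
for an amended version of those algorithms too (Proposition~\ref{prop:graph}).
\end{itemize}

\paragraph{Organization.}
Sect.~\ref{sec:pre} fixes the model and the problem, and Sect.~\ref{sec:ra}
treats a single mode. Sect.~\ref{sec:syn} contains the procedure and the main
proof. Sect.~\ref{sec:cmp}, on which that proof does not depend, examines the
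procedure of \cite{su}. Sect.~\ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\paragraph{Notations.}
For $A\subseteq\Real^n$, we write $\Int A$, $\overline A$ and $\partial A$ for
the interior, closure and boundary. We put $\inf\emptyset=\infty$.

\subsection{Delay Differential Equation}

Consider $\dot x(t)=f(x(t),x(t-\tau))$, where $\tau>0$ and $f$ is continuously
differentiable. A \emph{history} is a continuous function
$\phi:[-\tau,0]\to\Real^n$. Solving an ordinary differential equation on
successive intervals of length $\tau$ extends $\phi$ to a unique maximal
solution $x^\phi:[-\tau,\omega)\to\Real^n$, and $\omega=\infty$ if this solution
is bounded. Its history at time $t$ is $x^\phi_t(\theta)=x^\phi(t+\theta)$. By
uniqueness, the solution starting from $x_t^\phi$ is $s\mapsto x^\phi(t+s)$.

\subsection{Delay Hybrid Automata}

\begin{defn}[Delay Hybrid Automaton \cite{bai,su}]
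A dHA has a finite set $Q$ of modes and a set $E\subseteq Q\times Q$ of edges.
Each mode $q$ has a DDE, a domain $\Dom(q)\subseteq\Real^n$ and a set
$\Init(q)$ of initial histories. Each edge $e=(q,p)$ has a guard
$G(q,p)\subseteq\Real^n$, a finite duration, and a reset map that assigns to
each point $y$ a set $R(e,y)$ of histories of $p$. We set $G(q,p)=\emptyset$
for $(q,p)\notin E$.
\end{defn}

The \emph{exit time} of a history $\phi$ in mode $q$ is
\[
\sigma=\inf\{t\in[0,\omega)\mid x^\phi(t)\notin\Dom(q)\}.
\]
The \emph{run} of $(q,\phi)$ is the restriction of $x^\phi$ to
$[0,\sigma]\cap[0,\omega)$. If $\sigma<\infty$, the run ends at the \emph{exit
point} $x^\phi(\sigma)$, which by continuity is not in $\Int\Dom(q)$.

\begin{defn}[Hybrid Execution]
A jump along $e=(q,p)$ is \emph{enabled} at $y$ if $y\in G(q,p)$ and
$R(e,y)\ne\emptyset$. An execution from $(q,\phi)$ follows the run of
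$(q,\phi)$. At any point $y$ of the run it may take an enabled jump $e=(q,p)$.
After the duration of $e$, it continues in the same way from $(p,\psi)$, for
any $\psi\in R(e,y)$. An execution is \emph{maximal} if it jumps infinitely
often, or if it follows its last run entirely and that run has no exit point
at which a jump is enabled.
\end{defn}

Thus, as in \cite[Sect.~2.2]{su}, a guard permits a jump, and leaving the
domain forces one or blocks the system.

\subsection{Problem Formulation}

Fix a bounded safe set $S\subseteq Q\times\Real^n$ and a target $T\subseteq S$,
with sections $S_q$ and $T_q$ in mode $q$. An execution \emph{succeeds} if it
visits $T$ and stays in $S$ up to that visit.

\begin{center}
\fbox{\parbox{0.92\linewidth}{\textbf{Reset Controller Synthesis \cite{su}.}
Find sets $\Init^r(q)\subseteq\Init(q)$, not all empty, and a reset map $R^r$
such that, with $R^r$ in place of $R$, every maximal execution from every
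$(q,\phi)$ with $\phi\in\Init^r(q)$ succeeds.}}
\end{center}

As in \cite{su}, the map $R^r$ need not refine $R$, and blocking or looping
forever before the target counts as failure.

\begin{exmp}\label{ex:run}
Take modes $a,b,c$, each with $\dot x=1$ (and any delay), domain $(0,2)$ and
safe set $[0,2]$. The edges are $(a,b)$, $(b,a)$ and $(b,c)$, each with guard
$\{2\}$. The target is $\{(c,1)\}$, and the only initial history is the
constant $1/4$ in mode $a$. One solution disables $(b,a)$ and resets to the
constant $1/4$ on the other two edges.
\end{exmp}

\section{Reach-avoid Analysis for DDE}\label{sec:ra}

\subsection{Reach-Avoid Sets}

\begin{defn}[Reach-Avoid Set]\label{df:ra}
For $U,Y\subseteq S_q$, the set $\RA_q(U,Y)$ consists of the histories $\phi$
whose run in $q$ contains a time $t^*$, called a \emph{witness}, such that
$x^\phi(t)\in U$ for $0\le t<t^*$ and
\[
x^\phi(t^*)\in T_q
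\qquad\text{or}\qquad
\bigl(t^*=\sigma\ \text{ and }\ x^\phi(t^*)\in Y\bigr).
\]
\end{defn}

Write $\Omega_q=\Dom(q)\cap S_q$. If $\Dom(q)$ is open, the $\Omega_q$-valued
members of $\RA_q(S_q,Y)$ form exactly the reach-avoid set of \cite{su} for the
safe set $\Omega_q$ and the target $T_q\cup(Y\setminus\Dom(q))$. We use exit
times in order to cover other domains as well: a trajectory that starts in a
closed domain has no first instant outside it.

Only two choices of $U$ will occur, namely $S_q$ and
\[
U_q(Y)=\bigl(S_q\cap\Int\Dom(q)\bigr)\cup Y .
\]
The second forbids the run, before $t^*$, to touch the boundary of the domain
outside $Y$.

As in \cite{su}, synthesis calls a subroutine for single modes. We write
$\Inner_q(U,Y)$ for its output, which may be any subset of $\RA_q(U,Y)$ that
can be tested for emptiness. The subroutine is \emph{exact} if it always
returns the whole set. The main proof needs nothing else from this section.

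\subsection{Inner Approximation by Barrier Functionals}

For self-containedness, we verify that barrier functionals yield such subsets.
The argument is that of \cite[Sect.~3.1]{su}, adapted to allow exits through
$Y$. It builds on \cite{kiss,xue21}; for the auxiliary function $w$, see also
\cite{xue24}. Given $Y\subseteq S_q$, put
\[
K=\overline{\Omega_q\setminus T_q},\qquad
B=\overline{\Dom(q)\setminus S_q}\ \cup\ \bigl(\partial\Dom(q)\setminus Y\bigr).
\]

\begin{prop}\label{prop:bar}
Let $T_q$ be closed, $H$ a continuous functional on histories, and
$w\in C^1(\Real^n)$. Suppose that along every solution in mode $q$, whenever
$x_t$ is $K$-valued,
\[
\frac{d}{dt}H(x_t)\le0,\qquad
\frac{d}{dt}w(x(t))\le H(x_t),\qquad
x(t)\in B\ \Rightarrow\ H(x_t)\ge0 .
\]
Then every $K$-valued history $\phi$ with $H(\phi)<0$ belongs to
$\RA_q(U_q(Y),Y)\subseteq\RA_q(S_q,Y)$.
\end{prop}

\begin{proof}
Let $x=x^\phi$ and
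$t^*=\inf\{t\in[0,\omega)\mid x(t)\notin\Omega_q\setminus T_q\}\le\sigma$.
Up to and including time $t^*$, the history $x_t$ is $K$-valued. Hence
$H(x_t)\le H(\phi)<0$, so $x(t)\notin B$ and $w(x(t))\le w(x(0))+tH(\phi)$.
If $t^*=\infty$, the solution is bounded, hence global, and
$w(x(t))\to-\infty$ on the compact set $K$. So $t^*<\infty$.

For $t<t^*$ we have $x(t)\in\Omega_q\setminus B\subseteq U_q(Y)$. If
$x(t^*)\in T_q$, we are done. Otherwise $x(t^*)$ avoids the closed set
$T_q\cup\overline{\Dom(q)\setminus S_q}$, so $\Omega_q\setminus T_q$ and
$\Dom(q)$ coincide near $x(t^*)$. Thus $t^*=\sigma$ and
$x(t^*)\in\partial\Dom(q)\setminus B\subseteq Y$.
\end{proof}

\begin{rem}
Since $K\cap B\subseteq\partial\Omega_q$, the barrier functionals of \cite{su}
for the safe set $\Omega_q$ and target $T_q$ satisfy these hypotheses. The
statement in \cite{su} also admits histories that have visited $\Int T_q$.
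These must be left out, as the barrier conditions do not constrain $H$ on them.
We do not discuss the numerical search for $H$, whose correctness is an
assumption in \cite[Sect.~7]{su} too.
\end{rem}

\section{Reset Controller Synthesis}\label{sec:syn}

\subsection{Ordering the Modes}

For a list $L$ of modes, the safe points of $q$ from which a guard leads into
$L$ form the set
\[
Y_q(L)=S_q\cap\bigcup_{p\in L}G(q,p).
\]
For $y\in Y_q(L)$, let $\nxt(q,y)$ be the \emph{first} mode $p$ of $L$ with
$y\in G(q,p)$.

\begin{algorithm}[H]
\caption{Reset controller synthesis by ordering the modes}\label{alg}
\begin{algorithmic}[1]
\STATE $L\gets$ the empty list
\WHILE{some $q\notin L$ has $A:=\Inner_q(U_q(Y),Y)\ne\emptyset$, where $Y=Y_q(L)$}
\STATE $A_q\gets A$; append $q$ to $L$
\ENDWHILE
\STATE $\Init^r(q)\gets\Init(q)\cap\Inner_q(S_q,Y_q(L))$ for every $q\in Q$
\STATE $R^r((q,p),y)\gets A_p$ if $y\in Y_q(L)\setminus\Int\Dom(q)$ and
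$p=\nxt(q,y)$, and $\emptyset$ otherwise
\RETURN $(\Init^r,R^r)$ if some $\Init^r(q)$ is non-empty, and ``fail'' otherwise
\end{algorithmic}
\end{algorithm}

Each pass through the loop adds a mode, so the algorithm stops after
$O(|Q|^2)$ calls of $\Inner$. In Example~\ref{ex:run}, an exact subroutine gives
$L=(c,b,a)$. Then $\nxt(b,2)=c$, and the edge $(b,a)$ is disabled without any
search for loops.

\subsection{Correctness}

\begin{thm}[Correctness]\label{thm:main}
For every dHA, safe set and target as in Sect.~\ref{sec:pre},
Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item \textbf{Soundness.} Any controller it returns solves the synthesis
problem, and reaches the target within $|Q|$ jumps.
\item \textbf{Conditional Completeness.} If $\Inner$ is exact and
$(\Init',R')$ is any solution, then $\Init'(q)\subseteq\Init^r(q)$ for all $q$.
In particular, a controller is returned.
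\end{itemize}
Hence, for exact $\Inner$, the problem is solvable if and only if $\Init^r$ is
non-empty.
\end{thm}

\begin{proof}
Let $L=(p_1,\dots,p_\ell)$ be the final list.

\textbf{Soundness.}
Consider a maximal execution under $R^r$ from $(q,\phi)$, where
$\phi\in\RA_q(U,Y)$ has witness $t^*$ and $Y\subseteq Y_q(L)$. Unless it jumps
earlier, it arrives at $x^\phi(t^*)$. This point is either in $T_q$ or an exit
point in $Y$. In the latter case line~6 enables a jump, and maximality forces
it. Therefore:
\begin{quote}
$(*)$ The execution stays safe until it visits $T$ or jumps, from a point
$y\in(U\cup Y)\setminus\Int\Dom(q)$, to the mode $p=\nxt(q,y)$ with a history
in $A_p$.
\end{quote}
We show by induction on $i$ that every maximal execution from $(p_i,\phi)$ with
$\phi\in A_{p_i}$ succeeds within $i-1$ jumps. Here $(*)$ applies with
$Y=Y_{p_i}((p_1,\dots,p_{i-1}))$ and $U=U_{p_i}(Y)$. If the jump in $(*)$
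occurs, then $y\in Y$ by the definition of $U_{p_i}(Y)$. So
$\nxt(p_i,y)=p_j$ for some $j<i$. This is impossible for $i=1$, and for $i>1$
the induction hypothesis applies.

For $\phi\in\Init^r(q)$, apply $(*)$ with $U=S_q$ and $Y=Y_q(L)$. The execution
succeeds at once or jumps safely into some $A_{p_i}$. It thus succeeds within
$\ell\le|Q|$ jumps.

\textbf{Completeness.}
Let $\phi_0\in\Init'(q_0)$. Under $R'$, start from $(q_0,\phi_0)$, follow each
run entirely, and take an enabled jump at its exit point whenever there is one.
This execution is maximal, so it succeeds. Let
$(q_0,\phi_0),\dots,(q_k,\phi_k)$ start its runs up to the visit to $T$. We show
for $i=k,\dots,0$ that
\[
\phi_i\in\RA_{q_i}\bigl(S_{q_i},Y_{q_i}(L)\bigr)
\qquad\text{and}\qquad q_i\in L .
\]
The first claim holds for $i=k$ because that run reaches $T_{q_k}$ safely. It
holds for $i<k$ because that run is safe and exits in $G(q_i,q_{i+1})$, with
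$q_{i+1}\in L$. For the second claim, let $t^*$ be a witness for the first.
The history $x^{\phi_i}_{t^*}$ has witness $0$, so it lies in
$\RA_{q_i}(U,Y_{q_i}(L))$ for every $U$. As $\Inner$ is exact, the loop cannot
have stopped with $q_i\notin L$.

For $i=0$, the first claim and line~5 give $\phi_0\in\Init^r(q_0)$.
\end{proof}

\begin{rem}
The problem places no restriction on histories, but the reach-avoid sets of
\cite{su} contain only $\Omega_q$-valued ones. If each domain is open or closed,
the theorem also holds with this restriction imposed on controllers and on
$\RA_q$ alike. Only the use of $x^{\phi_i}_{t^*}$ needs checking. If
$\Dom(q_i)$ is closed, this history is again $\Omega_{q_i}$-valued. If
$\Dom(q_i)$ is open, use $\phi_i$ itself, whose run lies in
$S_{q_i}\cap\Int\Dom(q_i)$ before $t^*$.
\end{rem}

\section{Comparison with the Graph-Based Procedure}\label{sec:cmp}

In this section, domains are open and histories in mode $q$ are
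$\Omega_q$-valued. (For a closed domain, the sets that \cite{su} attaches to
guards are empty, by the observation after Definition~\ref{df:ra}.)

The procedure of \cite[Sects.~4 and 5]{su} divides the guards leaving $q$ into
disjoint \emph{cells}, according to which guards contain a point. Mode $q$
receives a target vertex and one vertex $(q,g)$ for each cell $g$. A vertex $v$
carries an inner approximation $A_v$ of the set of histories whose solution
stays in $\Omega_q$ until it reaches $T_q$, respectively $g\setminus\Dom(q)$.
Vertices with $A_v=\emptyset$ are dropped. Arcs lead from $(q,g)$ to all
vertices of $p$ whenever $g\subseteq G(q,p)$.

While the graph has a cycle, an unspecified arc of that cycle is deleted. Then
non-target sinks are deleted repeatedly. On $g$, the edge $(q,p)$ resets to the
union of the sets $A_v$ over the remaining successors $v$ of $(q,g)$ in mode
$p$. Finally, $\Init^r(q)$ is the union of the sets $\Init(q)\cap A_v$ over the
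vertices $v$ of $q$ that still have a successor.

\subsection{Counterexamples}

All sets $A_v$ in these examples are exact.

\begin{exmp}[An early jump breaks soundness]\label{ex:early}
Take one mode with the dynamics, domain and safe set of Example~\ref{ex:run},
target $\{1\}$, initial history $1/4$, and a self-loop with guard $[1/2,2]$.
After pruning, the arc from the cell vertex to the target vertex remains. The
initial history is kept, and a reset to the constant $1/4$ is allowed on the
whole guard. An execution can move from $1/4$ to $1/2$ and jump back forever,
never visiting the target.
\end{exmp}

\begin{exmp}[Initial histories are lost]
Remove the self-loop from Example~\ref{ex:early}. The problem is trivially
solvable. But the only vertex has no successor, so $\Init^r$ is empty.
\end{exmp}

\begin{exmp}[Deleting an arc breaks completeness]
For Example~\ref{ex:run}, the graph is $a\rightleftarrows b\to c$. Deleting
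$a\to b$ is permitted and makes $\Init^r$ empty, although a solution exists.
The completeness argument in \cite[Sect.~5.1]{su} notes that no cycle contains
a target vertex. A cycle can nevertheless share an arc with every path from an
initial vertex to a target vertex.
\end{exmp}

\subsection{Amending the Procedure}

Each example calls for one amendment.
\begin{enumerate}
\item[(i)] Replace each cell $g$ of $q$ by $(g\cap S_q)\setminus\Dom(q)$.
\item[(ii)] Let target vertices contribute to $\Init^r$ as well.
\item[(iii)] Let $d(v)\le\infty$ be the distance from $v$ to the target
vertices before pruning. From a cycle, delete an arc $v\to v'$ with
$d(v')\ge d(v)$. One exists, since $d$ cannot decrease strictly all the way
round.
\end{enumerate}

\begin{prop}\label{prop:graph}
For open domains and $\Omega_q$-valued histories, the procedure of \cite{su}
amended by (i)--(iii) is sound. It is complete if the sets $A_v$ are exact.
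\end{prop}

\begin{proof}
\textbf{Soundness.} The pruned graph is acyclic, so we may use induction on the
length of the longest path from a remaining vertex $v$. By (i), no jump is
enabled before the exit point. If $v$ is a target vertex, maximal executions
from $A_v$ therefore succeed. Otherwise they exit safely in the cell of $v$.
Since $v$ is not a sink and the cells are disjoint, they jump into $A_{v'}$ for
a successor $v'$ of $v$, and succeed by induction.

\textbf{Completeness.} Given a solution, take the execution used in the
completeness proof of Theorem~\ref{thm:main}. The cells of its $k$ exit points,
followed by the target vertex of $q_k$, give a path $v_0,\dots,v_k$ with
$\phi_i\in A_{v_i}$. Hence $d(v_0)<\infty$. A shortest path from $v_0$ to a
target vertex loses no arc under (iii), so none of its vertices ever becomes a
non-target sink. With (ii), this gives $\phi_0\in\Init^r(q_0)$.
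\end{proof}

\section{Conclusion}\label{sec:con}

Listing the modes backwards from the target, with priority to earlier modes,
reduces reset controller synthesis for dHA to reach-avoid analysis of DDEs. One
induction shows that the reduction is sound for any inner approximation.
Another shows that it is complete, and gives the largest initial set, when the
analysis is exact. The argument relies on the controller's freedom to choose
the history after a jump. Resets constrained by the state before the jump would
require an iteration over sets of histories instead of modes.

\begin{thebibliography}{99}

\bibitem{bai}
Y.~Bai, T.~Gan, L.~Jiao, B.~Xia, B.~Xue, and N.~Zhan.
Switching controller synthesis for delay hybrid systems under perturbations.
In \emph{HSCC}, 2021.

\bibitem{borquez}
J.~Borquez, S.~Peng, and S.~Bansal.
Hamilton-Jacobi reachability for hybrid systems: Unified goal-driven control
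with safety guarantees. arXiv:2609.17430, 2026.

\bibitem{bouyer}
P.~Bouyer, T.~Brihaye, and F.~Chevalier.
O-minimal hybrid reachability games. arXiv:0911.4833, 2009.

\bibitem{girard}
A.~Girard and S.~Martin.
Synthesis for constrained nonlinear systems using hybridization and robust
controllers on simplices. arXiv:1103.2612, 2011.

\bibitem{kiss}
A.~K. Kiss, T.~G. Molnar, A.~D. Ames, and G.~Orosz.
Control barrier functionals: Safety-critical control for time delay systems.
arXiv:2206.08409, 2022.

\bibitem{lps}
G.~Lafferriere, G.~J. Pappas, and S.~Sastry.
O-minimal hybrid systems.
\emph{Mathematics of Control, Signals, and Systems}, 13:1--21, 2000.

\bibitem{su}
H.~Su, J.~Zhu, S.~Feng, Y.~Bai, B.~Gu, J.~Liu, M.~Yang, and N.~Zhan.
Reset controller synthesis for delay hybrid systems using reach-avoid analysis.
arXiv:2309.05908, 2023.

\bibitem{thomas}
W.~Thomas.
On the synthesis of strategies in infinite games. In \emph{STACS}, 1995.

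\bibitem{tomlin}
C.~J. Tomlin, J.~Lygeros, and S.~Sastry.
A game theoretic approach to controller design for hybrid systems.
\emph{Proceedings of the IEEE}, 88(7):949--970, 2000.

\bibitem{xue21}
B.~Xue, Y.~Bai, N.~Zhan, W.~Liu, and L.~Jiao.
Reach-avoid analysis for delay differential equations. In \emph{CDC}, 2021.

\bibitem{xue24}
B.~Xue, N.~Zhan, M.~Fr\"anzle, J.~Wang, and W.~Liu.
Reach-avoid verification based on convex optimization.
\emph{IEEE Transactions on Automatic Control}, 69:598--605, 2024.

\bibitem{zhan}
N.~Zhan, H.~Su, M.~Yang, and B.~Gu.
Reset controller synthesis: A correct-by-construction way to the design of CPS.
\emph{Research Directions: Cyber-Physical Systems}, 2:e7, 2024.

\end{thebibliography}
\end{document}
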